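\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\cF}{\mathbb{F}}
\newcommand{\cG}{\mathbb{G}}
\newcommand{\cH}{\mathbb{H}}
\newcommand{\cK}{\mathbb{K}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{Optimal extensions of a join-semidistributive\\ closure system to a convex geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every finite join-semidistributive lattice $L$ is a sublattice of a finite convex geometry, for instance of its largest extension. We study how small such a convex geometry can be.
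First, we construct one that simultaneously minimizes the number of points, the number of meet-irreducible sets, the convex dimension, the order dimension and the VC-dimension. Each minimum is given by a formula in terms of $L$. The construction takes polynomial time when closure systems are represented by their meet-irreducible sets.
Second, we consider the number of closed sets. If $L$ has $N$ elements, the smallest convex geometry containing it has $2^{N/3+o(N)}$ closed sets in the worst case, and planar lattices reach this bound.
Finally, for arbitrary lattices with $N$ elements, the smallest semimodular lattice containing the given one as a sublattice has $2^{\Theta(N)}$ elements in the worst case.
\end{abstract}

\paragraph{Keywords} Closure system, Lattice embedding, Join-semidistributivity, Convex geometry, Meet-irreducible set, Dimension.

\section{Introduction}

To extend a closure system is to add closed sets without changing the meets and joins of the old ones. Extensions are the main tool for representing a lattice inside a convex geometry. All sublattices of finite convex geometries are join-semidistributive. Adaricheva, Gorbunov and Tumanov \cite{AGT} proved the converse: every finite join-semidistributive lattice embeds in an atomistic convex geometry whose points are its join-irreducible elements. Adaricheva and Nation \cite{AN} obtained such an embedding from the largest extension, which was studied further by Nation \cite{Nation} and by Ganter and Reppe \cite{GR}.

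These theorems control the number of points, but not the size of the other representations of the resulting geometry. Ennaoui, Maafa and Nourine \cite{EMN} took up this problem for the largest extension. They described an implicational base, gave an incremental algorithm for its meet-irreducible sets, and asked whether the number of these sets stays polynomial. It need not (Example~\ref{ex:max}). This leads to the underlying question:
\begin{quote}
\emph{Among all finite convex geometries, on any ground set, that contain a given lattice $L$ as a sublattice, which are the smallest?}
\end{quote}
Size may refer to the number of points, of meet-irreducible sets or of closed sets. It may also refer to the convex dimension, the order dimension or the VC-dimension, three parameters that can be far apart for convex geometries \cite{KT}.

Our first contribution answers the question exactly for five of these six measures. Let $L$ be a finite join-semidistributive lattice with $N\geq 2$ elements. For a meet-irreducible element $M$ with upper cover $M^*$, there is a least element $r_M$ that is below $M^*$ and not below $M$. We call it the \emph{root} of $M$. Theorem~\ref{thm:optimal} shows that the minima are as follows, and that \emph{a single convex geometry attains all of them}.

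\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l p{10.2cm}}
\hline
Measure & Minimum over all convex geometries containing $L$\\
\hline
points & the number of join-irreducibles of $L$ (known from \cite{AGT})\\
meet-irreducible sets & the number of pairs $(x,M)$ with $x$ join-irreducible, $M$ meet-irreducible, $x\le M^*$ and $x\not\le M$\\
convex dimension & the width of the poset of meet-irreducibles of $L$\\
VC-dimension & the maximum over $Z\in L$ of $|\{r_M : r_M\le Z\le M^*\}|$\\
order dimension & the least number of acyclic parts of an explicit digraph on the meet-irreducibles of $L$\\
\hline
\end{tabular}
\end{center}

The meet-irreducible sets of this geometry can be computed in polynomial time from those of $L$. The proof rests on a description of all inclusion-minimal extensions of $L$ to a convex geometry (Theorem~\ref{thm:minimal}), and on a reduction showing that extra points never help (Theorem~\ref{thm:reduction}).

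Second, we treat the number of closed sets. If $\rho$ is the optimal VC-dimension, the minimum lies between $2^{\rho}$ and $2^{\rho+o(N)}$, and the geometry above can be chosen to meet the upper bound (Theorem~\ref{thm:size}). We prove the sharp inequality $\rho\le (N+2)/3$. Hence the worst-case cost of the embedding theorem of \cite{AGT} is $2^{N/3+o(N)}$ closed sets, whatever construction is used (Theorem~\ref{thm:worst} and Corollary~\ref{cor:atomistic}).

Third, we drop join-semidistributivity. By a theorem of Dilworth \cite{CD}, refined by Gr\"atzer and Kiss \cite{GK}, every finite lattice embeds in a finite semimodular lattice. We show that $4^N$ elements always suffice and that $2^{\lfloor N/2\rfloor}$ can be necessary (Theorem~\ref{thm:semimodular}).

Filling the gaps of a set family by chains of one-element steps is an older idea. It is used by Eppstein, Falmagne and Uzun \cite{EFU} for union-closed families, and by Rubinstein and Rubinstein \cite{RR} for intersection-closed families. Those constructions are not required to preserve both lattice operations, and we do not use their results.

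\section{Preliminaries}

All lattices and ground sets are finite. General background can be found in \cite{GW}.

\paragraph{Closure system} A closure system $\cF$ on $S$ is an intersection-closed family of subsets that has $S$ as a member. We write $\Phi(X)$ for the least closed set containing $X$. Under inclusion, $\cF$ is a lattice with $F_1\vee F_2=\Phi(F_1\cup F_2)$. A family $\cC$ \emph{generates} the closure system formed by the intersections of its subfamilies, the empty intersection being $S$.

The system is \emph{standard} if $\emptyset$ and all the sets $\Phi_*(x)=\Phi(x)\setminus\{x\}$ are closed. Every lattice is isomorphic to a standard closure system on its set of join-irreducible elements. In a standard system we order $S$ by putting $x\le y$ when $x\in\Phi(y)$. Closed sets are down-sets of this order. We write $\up x=\{y : y\geq x\}$ and $\up I=\bigcup_{x\in I}\up x$.

\paragraph{Meet-irreducible sets} A closed set $M$ is meet-irreducible if it has exactly one upper cover, written $M^*$. Every closed set strictly containing $M$ then contains $M^*$. The meet-irreducible sets generate the closure system and belong to every generating family. The \emph{block} of $M$ is $B_M=M^*\setminus M$.

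\paragraph{Convex geometry} A closure system is a convex geometry if $\emptyset$ is closed and $|X\setminus Y|=1$ whenever $X$ covers $Y$. This is equivalent to the usual definition by the anti-exchange axiom \cite{EJ}. A lattice is \emph{join-semidistributive} if $a\vee b=a\vee c$ implies $a\vee b=a\vee(b\wedge c)$. Convex geometries, and hence their sublattices, have this property \cite{AGT}.

\paragraph{Dimensions} The \emph{convex dimension} of a convex geometry is the least number of linear orders whose initial segments generate it. By a theorem of Edelman and Saks \cite{ES}, it equals the width of the poset of meet-irreducible sets. The \emph{order dimension} of a poset is the least $t$ such that it order-embeds in $\mathbb{R}^t$ with the componentwise order.

A set $A$ is \emph{shattered} by a closure system if every subset of $A$ is the intersection of $A$ with a closed set. The \emph{VC-dimension} is the largest size of a shattered set. It equals the \emph{breadth} of the lattice, which is the largest $k$ such that the Boolean lattice $2^{[k]}$ order-embeds in it. Indeed, the closures of the subsets of a shattered set give such an embedding. Conversely, given an embedding $\varphi$, any choice of points $x_i\in\varphi(\{i\})\setminus\varphi([k]\setminus\{i\})$ is shattered.

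\paragraph{Extension} We use extensions in the sense of \cite{AN,EMN}.

\begin{definition}
A closure system $\cG\supseteq\cF$ on the same set $S$ is an \emph{extension} of $\cF$ if $\cF$ is a sublattice of $\cG$. It is a \emph{convex extension} if it is also a convex geometry. A \emph{host} of $\cF$ is a convex geometry, on any ground set, that has a sublattice isomorphic to $\cF$.
\end{definition}

If the members of $\cF$ contained in a set $X$ have a largest element, we call it the \emph{interior} of $X$ and write it $X^\circ$. The following lemma is a form of the description of the largest extension in \cite{AN}.

\begin{lemma}\label{lem:interior}
Let $\cF$ be standard, and let $\cG\supseteq\cF$ be generated by $\cC$. If every member of $\cC$ has an interior, then $\cG$ is an extension of $\cF$. Conversely, every member of an extension has an interior.
\end{lemma}
\begin{proof}
If $F_1,F_2\in\cF$ are contained in a generator $C$, then $F_1\vee F_2\subseteq C^\circ\subseteq C$. So $F_1\vee F_2$ is also the join in $\cG$. Conversely, if $X$ belongs to an extension, the members of $\cF$ contained in $X$ include $\emptyset$ and are closed under joins.
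\end{proof}

The largest extension therefore consists of all sets that have an interior.

\begin{example}\label{ex:max}
Take $S=\{x,y,a_1,b_1,\dots,a_k,b_k\}$ with the implications $a_i\to b_i$ and $ya_i\to x$. This is a convex geometry with $2k+3$ meet-irreducible sets. Remove from $S$ the point $x$ and exactly one of $a_i,b_i$ for each $i$. Each of the $2^k$ resulting sets has an interior, and is maximal with this property among the sets avoiding $x$. So the largest extension has at least $2^k$ meet-irreducible sets.
\end{example}

\paragraph{Notation} In Sections~\ref{sec:minimal} to~\ref{sec:size}:
\begin{itemize}
\item $\cF$ is a standard join-semidistributive closure system on a nonempty set $S$;
\item $\Phi$ is its closure operator and $\cM$ is its family of meet-irreducible sets;
\item $n=|S|$, $m=|\cM|$ and $N=|\cF|$, so that $n,m<N$.
\end{itemize}

\section{Minimal convex extensions}\label{sec:minimal}

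We begin with a separation property that will be used several times.

\begin{lemma}\label{lem:separate}
Let $\cG$ be the closure system on $S$ generated by $\cC$. Suppose that each $C\in\cC$ comes with a point $x_C\notin C$ such that $C\cup\{x_C\}\in\cG$. Then for all $Y\in\cG$ and $X\subseteq S$ with $X\not\subseteq Y$, there is $C\in\cC$ such that
\[
Y\subseteq C\qquad\text{and}\qquad X\setminus C=\{x_C\}.
\]
If moreover $\emptyset\in\cG$, then $\cG$ is a convex geometry.
\end{lemma}
\begin{proof}
Choose $C$ maximal among the generators that contain $Y$ and do not contain $X$. By maximality, every generator containing $C\cup\{x_C\}$ contains $X$. Since $C\cup\{x_C\}$ is the intersection of these generators, it contains $X$. This proves the first claim. If $X$ covers $Y$ in $\cG$, then $X\cap C=Y$, and so $X\setminus Y=\{x_C\}$.
\end{proof}

The next lemma is a standard consequence of join-semidistributivity.

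\begin{lemma}\label{lem:root}
For every $M\in\cM$, the block $B_M$ has a least element $r_M$, called the \emph{root} of $M$. Hence $B_M=M^*\cap\up r_M$.
\end{lemma}
\begin{proof}
Let $x,y$ be minimal in $B_M$. Then $M\vee\Phi(x)=M\vee\Phi(y)=M^*$, so $M\vee(\Phi(x)\cap\Phi(y))=M^*$. Thus some element of $B_M$ lies below both $x$ and $y$, which forces $x=y$. The last equality holds because $M$ is a down-set that avoids $r_M$.
\end{proof}

\begin{definition}
A \emph{schedule} $\sigma$ assigns to each $M\in\cM$ a linear order $\prec_M$ on $B_M$ in which the root $r_M$ comes \emph{last}. For $x\in B_M$ put
\[
C(M,x)=M\cup\{y\in B_M : y\prec_M x\}.
\]
We write $\cF_\sigma$ for the closure system generated by all the sets $C(M,x)$.
\end{definition}

Note that $C(M,r_M)=M^*\setminus\{r_M\}$ for every schedule.

\begin{theorem}\label{thm:minimal}
Let $\cF$ be a standard join-semidistributive closure system.
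\begin{enumerate}
\item For every schedule $\sigma$, the system $\cF_\sigma$ is a convex extension of $\cF$.
\item The sets $C(M,x)$ are pairwise distinct, and they are the meet-irreducible sets of $\cF_\sigma$.
\item Every convex extension of $\cF$ contains some $\cF_\sigma$, and distinct schedules give incomparable systems.
\end{enumerate}
In particular, $\cF$ has exactly $\prod_{M\in\cM}(|B_M|-1)!$ inclusion-minimal convex extensions.
\end{theorem}
\begin{proof}
1. Each $M\in\cM$ is a generator, so $\cF\subseteq\cF_\sigma$. The set $C(M,x)\cup\{x\}$ is either another generator or $M^*$. By Lemma~\ref{lem:separate}, $\cF_\sigma$ is a convex geometry. A member of $\cF$ contained in $C(M,x)$ avoids $r_M$. Being a down-set, it avoids all of $B_M$. Thus $C(M,x)^\circ=M$, and Lemma~\ref{lem:interior} applies.

2. The interior of $C(M,x)$ determines $M$, and its size then determines $x$. Suppose that a generator $C(M',x')$ contains $M$. Taking interiors gives $M\subseteq M'$, so $M'=M$ or $M'\supseteq M^*$. It follows that
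\begin{equation}\label{eq:above}
\text{a member of $\cF_\sigma$ containing $M$ either contains $M^*$ or is some $C(M,x)$.}
\end{equation}
So every member strictly above $C(M,x)$ contains $x$, and $C(M,x)$ is meet-irreducible. There are no other meet-irreducible sets, since these sets generate $\cF_\sigma$.

3. Let $\cG$ be a convex extension and let $M\in\cM$. A maximal chain of $\cG$ from $M$ to $M^*$ adds the points of $B_M$ one at a time. Let $x$ be the last point added. If $x\ne r_M$, then the member $M^*\setminus\{x\}$ of $\cG$ contains both $M$ and $\Phi(r_M)$. It must then contain their join $M^*$, which is absurd. So these chains define a schedule $\sigma$ with $\cF_\sigma\subseteq\cG$.

By \eqref{eq:above}, the members of $\cF_\sigma$ between $M$ and $M^*$ form a single chain, which determines $\prec_M$. Hence $\cF_\tau\subseteq\cF_\sigma$ implies $\tau=\sigma$.
\end{proof}

\begin{example}
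The pentagon is $\cF=\{\emptyset,a,b,bc,abc\}$. Its only block with more than one point is $B_{\{a\}}=\{b,c\}$, with root $b$. The unique schedule adds the generator $ac$, and hence also $c=ac\cap bc$. The result is the geometry of three collinear points, with $c$ between $a$ and $b$.
\end{example}

\section{Approach for comparing arbitrary hosts}

Theorem~\ref{thm:minimal} concerns geometries on $S$, whereas a host may have many more points. To compare the two, we represent each $x\in S$ by a set of points of the host, and record when all of them are present.

\begin{theorem}\label{thm:reduction}
Let $\cK$ be a host of $\cF$ on a set $T$. Then $|T|\geq n$, and $\cF$ has a convex extension $\cG$ with the following properties.
\begin{enumerate}
\item $\cG$ order-embeds in $\cK$.
\item Neither the number of meet-irreducible sets nor the convex dimension of $\cG$ exceeds that of $\cK$.
\end{enumerate}
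\end{theorem}
\begin{proof}
Let $e:\cF\to\cK$ be a lattice embedding. For $x\in S$ put
\[
E_x=e(\Phi(x))\setminus e(\Phi_*(x)).
\]
This set is nonempty. Let $F\in\cF$. If $x\in F$, then $E_x\subseteq e(F)$. If $x\notin F$, then $\Phi(x)\cap F\subseteq\Phi_*(x)$, and so $E_x\cap e(F)=\emptyset$. Applying this to $F=\Phi(y)$ with $x\not\le y$ shows that the sets $E_x$ are pairwise disjoint. In particular $|T|\geq n$.

Define
\[
\cK_0=\{X\in\cK : e(\emptyset)\subseteq X\},\qquad
\pi(X)=\{x\in S : E_x\subseteq X\},\qquad \cG=\pi(\cK_0).
\]
The map $\pi$ preserves intersections, and $\pi(e(F))=F$. So $\cG$ is a closure system containing $\cF$.

We claim that $F\subseteq\pi(X)$ implies $e(F)\subseteq X$, for $F\in\cF$ and $X\in\cK_0$. We use induction on $|F|$. For $F=\emptyset$ this is the definition of $\cK_0$. If $F=\Phi(x)$, then $e(F)=E_x\cup e(\Phi_*(x))\subseteq X$. Otherwise $F$ is the join of the smaller sets $\Phi(x)$, $x\in F$. The claim then follows because $e$ preserves joins and $X$ is closed.

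By the claim, $F_1\cup F_2\subseteq\pi(X)$ implies $e(F_1\vee F_2)\subseteq X$, and hence $F_1\vee F_2\subseteq\pi(X)$. So $\cG$ is an extension of $\cF$.

Suppose that $\pi(X)$ covers $\pi(Y)$ in $\cG$, where $X,Y\in\cK_0$. A maximal chain of $\cK$ from $X\cap Y$ to $X$ adds one point at a time. Since the sets $E_x$ are disjoint, its image under $\pi$ adds at most one point at a time. Thus $|\pi(X)\setminus\pi(Y)|=1$, and $\cG$ is a convex geometry.

For 1, send $G\in\cG$ to the least $X\in\cK_0$ with $\pi(X)\supseteq G$. This map is order-preserving and has $\pi$ as a left inverse, so it is an order-embedding.

For 2, let $\pi(X)$ be meet-irreducible in $\cG$, with $X\in\cK_0$. Write $X$ as an intersection of meet-irreducible sets of $\cK$. These all lie in $\cK_0$, and $\pi(X)$ must equal the image of one of them. Choosing one such preimage for each meet-irreducible set of $\cG$ gives an injection that sends antichains to antichains.
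\end{proof}

Cardinality, breadth and order dimension cannot decrease along an order-embedding. Thus, for all six measures in the introduction, lower bounds need only be proved for convex extensions.

\section{Meet-irreducible sets and dimensions of an optimal extension}

We first define the parameters that will give the minima. For $Z\in\cF$ let
\[
R(Z)=\{r_M : M\in\cM,\ r_M\in Z\subseteq M^*\}.
\]
This is a set of points, so a root shared by several meet-irreducible sets is counted once. Let $D$ be the digraph on $\cM$ with an arc $M\to M'$ whenever $r_M\in (M')^*\setminus\{r_{M'}\}$. We put:
\begin{itemize}
\item $\alpha(\cF)=\sum_{M\in\cM}|B_M|$, which is at most $nm$;
\item $\omega(\cF)$, the width of $(\cM,\subseteq)$;
\item $\rho(\cF)=\max_{Z\in\cF}|R(Z)|$;
\item $\delta(\cF)$, the least number of parts in a partition of $\cM$ into sets that induce no directed cycle of $D$.
\end{itemize}

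\begin{proposition}\label{prop:lower}
Every convex extension $\cG$ of $\cF$ has at least $\alpha(\cF)$ meet-irreducible sets, convex dimension at least $\omega(\cF)$, VC-dimension at least $\rho(\cF)$, and order dimension at least $\delta(\cF)$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:minimal}, $\cG$ contains some $\cF_\sigma$.

For $x\in B_M$, choose $Q(M,x)\in\cG$ maximal among the members that contain $C(M,x)$ and avoid $x$. It is meet-irreducible, with cover $Q(M,x)\cup\{x\}$. Its interior contains $M$ but not $M^*$, and so equals $M$. Thus $Q(M,x)$ determines both $x$ and $M$, which gives the first bound. Comparable sets have comparable interiors, which gives the second.

Write $C_M=M^*\setminus\{r_M\}$, a member of $\cG$. If $r_M\in Z\subseteq M^*$, then $Z\cap C_M=Z\setminus\{r_M\}$. By intersection, $Z\setminus I\in\cG$ for every $I\subseteq R(Z)$. So $R(Z)$ is shattered.

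Finally, let $(f_1,\dots,f_t)$ be an order-embedding of $\cG$ in $\mathbb{R}^t$. Let $P_M$ be the closure of $\{r_M\}$ in $\cG$. As $P_M\not\subseteq C_M$, we can give $M$ a colour $i$ such that $f_i(C_M)<f_i(P_M)$. An arc $M\to M'$ gives $P_M\subseteq C_{M'}$, and hence $f_i(C_M)<f_i(C_{M'})$. So no directed cycle is monochromatic, and $t\geq\delta(\cF)$.
\end{proof}

To attain the last two bounds, we order blocks with the same root in the same way.

\begin{definition}
A schedule is \emph{coherent} if for each root $r$ there is a linear order $\prec_r$ on $\up r$ that restricts to $\prec_M$ whenever $r_M=r$.
\end{definition}

Any choice of orders $\prec_r$ with $r$ last defines a coherent schedule. Given $A\subseteq S$, call $a\in A$ an \emph{extreme point} of $A$ in $\cF_\sigma$ if some member of $\cF_\sigma$ contains $A\setminus\{a\}$ and avoids $a$.

\begin{proposition}\label{prop:vc}
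If $\sigma$ is coherent, every $A\subseteq S$ has at most $|R(\Phi(A))|$ extreme points in $\cF_\sigma$. In particular, $\cF_\sigma$ has VC-dimension at most $\rho(\cF)$.
\end{proposition}
\begin{proof}
Let $a$ be an extreme point of $A$. By Lemma~\ref{lem:separate}, there is a generator $C(M,a)$ with $A\setminus C(M,a)=\{a\}$. Put $r=r_M$. Since $r\le a$ and $A\subseteq M^*$, we have $r\in R(\Phi(A))$. Moreover, $a$ is the $\prec_r$-last point of $A\cap B_M=A\cap\up r$. So $A$ and $r$ determine $a$. The last statement follows because all points of a shattered set are extreme.
\end{proof}

The next proof follows the usual method of bounding order dimension by excluding alternating cycles \cite{Trotter}.

\begin{proposition}\label{prop:dim}
If $\sigma$ is coherent, then $\cF_\sigma$ has order dimension at most $\delta(\cF)$.
\end{proposition}
\begin{proof}
Partition $\cM$ into $\delta(\cF)$ acyclic parts, and fix one part. On the pairs $(M,x)$ with $M$ in this part and $x\in B_M$, draw an arc $(M,x)\to(M',x')$ when $x\in C(M',x')$. We show that this digraph is acyclic.

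Suppose that the pairs $(M_i,x_i)$, indexed cyclically, form a directed cycle, and write $r_i=r_{M_i}$. Since $r_i\le x_i$, we have $r_i\in M_{i+1}^*$. There are two cases.
\begin{itemize}
\item All the $r_i$ equal one root $r$. Then $x_i\in B_{M_{i+1}}$ by Lemma~\ref{lem:root}. Hence $x_i\prec_r x_{i+1}$ all around the cycle, which is impossible.
\item The roots are not all equal. Keep only the indices $i$ with $r_i\ne r_{i-1}$. If $i$ and $j$ are consecutive kept indices, then $r_i=r_{j-1}\in M_j^*\setminus\{r_j\}$. So $M_i\to M_j$ in $D$. This gives a closed directed walk inside an acyclic part, which is impossible.
\end{itemize}

We can therefore list the generators belonging to this part as $C_1,\dots,C_s$, with associated points $x_1,\dots,x_s$, so that $x_i\in C_j$ implies $i<j$. Define
\[
f(X)=\max\bigl(\{0\}\cup\{i : x_i\in X\}\bigr).
\]
Then $f$ is order-preserving and $f(C_j)<j$. We obtain one such function for each part.

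Let $X,Y\in\cF_\sigma$ with $X\not\subseteq Y$. By Lemma~\ref{lem:separate}, some part has a generator $C_j\supseteq Y$ with $x_j\in X$. The function of that part satisfies $f(X)\geq j>f(Y)$. So the $\delta(\cF)$ functions form an order-embedding.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:optimal}
Let $\cF$ be a standard join-semidistributive closure system on $n\geq1$ points, and let $\sigma$ be a coherent schedule. Then the host $\cF_\sigma$ has
\begin{enumerate}
\item $n$ points,
\item $\alpha(\cF)$ meet-irreducible sets,
\item convex dimension $\omega(\cF)$,
\item VC-dimension $\rho(\cF)$,
\item order dimension $\delta(\cF)$.
\end{enumerate}
Each of these five values is the minimum over all hosts of $\cF$.
\end{theorem}
\begin{proof}
The lower bounds for all hosts follow from Theorem~\ref{thm:reduction} and Proposition~\ref{prop:lower}. For $\cF_\sigma$, items 1 and 2 are given by Theorem~\ref{thm:minimal}, and the upper bounds in items 4 and 5 by Propositions~\ref{prop:vc} and~\ref{prop:dim}.

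For item 3, generators with the same $M$ are comparable. If $M\subsetneq M'$, then $C(M,x)\subseteq M^*\subseteq M'\subseteq C(M',x')$. So an antichain of generators gives an antichain of the same size in $\cM$.
\end{proof}

\begin{corollary}
Let $k\geq1$. A finite lattice embeds in a convex geometry of convex dimension at most $k$ if and only if it is join-semidistributive and has no antichain of $k+1$ meet-irreducible elements.
\end{corollary}

\section{Computing an extension with few closed sets}\label{sec:size}

We now choose a coherent schedule that also keeps the number of closed sets small. Every convex extension contains the sets $Z\setminus I$ with $I\subseteq R(Z)$. To limit the other closed sets, we let all the roots on one chain of $(S,\le)$ share almost the same order.

\paragraph{Algorithm 1} The input is the family $\cM$.
\begin{enumerate}
\item Compute the order $\le$ on $S$. For each $M\in\cM$, compute $M^*$ and $r_M$.
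\item Partition $S$ into chains $S_1,S_2,\dots$, each time removing a longest chain from what remains.
\item For each $i$, sort $S$ by increasing value of $|\Phi(y)\cap S_i|$, breaking ties arbitrarily. Call this linear order $<_i$.
\item For each root $r\in S_i$, obtain $\prec_r$ by restricting $<_i$ to $\up r$ and moving $r$ to the end.
\item Output the sets $C(M,x)$ of the resulting coherent schedule $\sigma_0$.
\end{enumerate}

\begin{theorem}\label{thm:size}
Let $\cF$ be a standard join-semidistributive closure system of breadth $d\geq1$. Algorithm~1 lists the meet-irreducible sets of $\cF_{\sigma_0}$ in time polynomial in $n+m$. Every host of $\cF$ has at least $2^{\rho(\cF)}$ closed sets, and
\[
|\cF_{\sigma_0}|\ \le\ N\,2^{\rho(\cF)}\,(n+1)^{2\sqrt{dn}}\ \le\ 2^{\rho(\cF)+O(\sqrt N\log^{3/2}N)}.
\]
\end{theorem}
\begin{proof}
The set $\Phi(x)$ is the intersection of the members of $\cM$ containing $x$, and $M^*$ is the intersection of those strictly containing $M$. Longest chains are found by dynamic programming, and at most $nm$ sets are output. So the running time is polynomial. The lower bound holds because every host has VC-dimension at least $\rho(\cF)$.

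For the upper bound, fix $Z\in\cF$. We count the sets $X\in\cF_{\sigma_0}$ with $\Phi(X)=Z$. Such a set is the intersection of $Z$ with the generators containing $X$. Let $C(M,x)$ be one of these generators, with root $r\in S_i$. Then $Z\subseteq M^*$.

If $r\notin Z$, then $Z\subseteq M$, and this generator removes nothing from $Z$. Otherwise $r\in R(Z)$. A point $y$ lies above $r$ exactly when $|\Phi(y)\cap S_i|\geq|\Phi(r)\cap S_i|$, so $\up r$ is a final segment of $<_i$. It follows that
\[
Z\cap C(M,x)=Z\setminus(\{r\}\cup U)
\]
for a possibly empty final segment $U$ of $<_i$. A union of final segments of one order is again a final segment. Hence
\[
X=Z\setminus\Bigl(I\cup\bigcup_i U_i\Bigr),
\]
where $I\subseteq R(Z)$, the index $i$ runs over the chains that meet $R(Z)$, and $U_i$ is a final segment of $<_i$. If $q$ chains meet $R(Z)$, there are at most $2^{\rho(\cF)}(n+1)^q$ choices for $X$.

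It remains to bound $q$. Let $A\subseteq R(Z)$ be an antichain. For $r\in A$, choose $M$ with $r_M=r$ and $Z\subseteq M^*$. Then $A\cap M=A\setminus\up r=A\setminus\{r\}$. So $\cF$ shatters $A$, and $R(Z)$ has width at most $d$.

After the first $t$ chains have been removed, every remaining chain has at most $n/(t+1)$ elements, by the greedy choice. The remaining part of $R(Z)$ therefore has at most $dn/(t+1)$ elements. Taking $t=\lfloor\sqrt{dn}\rfloor$ gives
\[
q\le t+\frac{dn}{t+1}\le 2\sqrt{dn}.
\]
Summing over the $N$ choices of $Z$ proves the first inequality. The second follows from $n<N$ and $2^d\le N$.
\end{proof}

We next determine how large $\rho$ can be.

\begin{proposition}\label{prop:third}
Every standard join-semidistributive closure system $\cF$ with $N$ closed sets satisfies $3\rho(\cF)\le N+2$.
\end{proposition}
\begin{proof}
Write $\rho=\rho(\cF)$, and choose $Z$ such that $R=R(Z)$ has $\rho$ elements. For each $r\in R$ choose $M_r\in\cM$ with root $r$ and $Z\subseteq M_r^*$. For $Y\in\cF$ put $R_Y=\{r\in R : M_r^*=Y\}$. The sets $M_r=Y\setminus\up r$, $r\in R_Y$, are distinct lower covers of $Y$, so $R_Y$ is an antichain. Let $s=|R_Z|$.

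First we count closed subsets of $Z$. For each antichain $I\subseteq R$, the set $Z\setminus\up I=Z\cap\bigcap_{r\in I}M_r$ is closed. It determines $I$ as the set of minimal points of $R$ that it omits. The antichains of $R$ include all subsets of $R_Z$ and all singletons. This gives at least $2^s+\rho-s$ closed sets.

Now let $Y\ne Z$ with $R_Y\ne\emptyset$. The sets $Y\setminus\up I$, for $I\subseteq R_Y$, are closed and pairwise distinct. We have $M_r\vee Z=Y$ for every $r\in R_Y$, so join-semidistributivity gives
\[
(Y\setminus\up I)\vee Z=Y .
\]
Hence none of these sets is contained in $Z$, and those arising from different $Y$ are different. There are $2^{|R_Y|}\geq2|R_Y|$ of them for each such $Y$, and so at least $2(\rho-s)$ in total.

Altogether $N\geq3\rho+2^s-3s\geq3\rho-2$.
\end{proof}

\begin{example}\label{ex:nested}
Let $L_0$ be the one-element lattice. Obtain $L_k$ from $L_{k-1}$ by adding a new bottom, a new top, and an element $b$ incomparable with all of $L_{k-1}$. The lattice $L_k$ is planar and has $3k+1$ elements.

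It is join-semidistributive, by induction. Suppose $u\vee v=u\vee w$. If this join is not the top, the three elements lie in a two-element chain or in $L_{k-1}$ with a bottom added. If the join is the top, we may assume that none of $u,v,w$ is the top. Then either $v=w=b$, or $u=b$ and $v,w\in L_{k-1}$. In each case the required equality holds.

For $k\geq1$, the lattice $L_k$ consists of a chain
\[
a_0<a_1<\dots<a_k<c_k<\dots<c_1
\]
and elements $b_1,\dots,b_k$, where $b_i$ covers $a_{i-1}$ and is covered by $c_i$. The element $b_i$ is meet-irreducible, with cover $c_i$ and root $a_i$. The element $a_k$ is meet-irreducible, with cover $c_k$ and root $b_k$. Thus $R(c_k)\supseteq\{a_1,\dots,a_k,b_k\}$. So $\rho(L_k)=k+1$, and Proposition~\ref{prop:third} is sharp.
\end{example}

In particular, $L_k$ has order dimension two, while each of its hosts has VC-dimension and order dimension at least $k+1$.

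\begin{theorem}\label{thm:worst}
Let $g(N)$ be the least integer such that every join-semidistributive lattice with $N$ elements embeds in a convex geometry with at most $g(N)$ closed sets. For $N\geq4$,
\[
2^{\lfloor (N+2)/3\rfloor}\ \le\ g(N)\ \le\ 2^{N/3+O(\sqrt N\log^{3/2}N)}.
\]
The lower bound holds already for planar lattices.
\end{theorem}
\begin{proof}
The upper bound combines Theorem~\ref{thm:size} and Proposition~\ref{prop:third}. For the lower bound, take $L_k$ with $k=\lfloor (N-1)/3\rfloor$, and add at most two new bottom elements to reach $N$. Every host of this lattice is a host of $L_k$, and so has at least $2^{k+1}$ closed sets.
\end{proof}

The geometries of \cite{AGT,AN} are atomistic, meaning that all singletons are closed. This can be arranged at little extra cost.

\begin{corollary}\label{cor:atomistic}
The system $\cF$ has an atomistic convex extension with at most $\alpha(\cF)+\binom n2$ meet-irreducible sets, VC-dimension at most $\rho(\cF)+1$, and at most $(n+1)|\cF_{\sigma_0}|$ closed sets. In particular, Theorem~\ref{thm:worst} remains true when the convex geometry is required to be atomistic.
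\end{corollary}
\begin{proof}
Let $\cG=\cF_{\sigma_0}$. Fix a maximal chain $\emptyset=P_0\subset\dots\subset P_n=S$ of $\cG$; it orders $S$ linearly. For each $x\in S$, the sets
\[
A(x,i)=(P_i\cap\Phi_*(x))\cup\{x\}
\]
increase from $\{x\}$ to $\Phi(x)$ by at most one point at a time. Add those different from $\Phi(x)$ to the generators of $\cG$, and let $\cH$ be the resulting closure system. It contains all singletons. The number of new generators is at most $\sum_x|\Phi_*(x)|\le\binom n2$.

By Lemma~\ref{lem:separate}, $\cH$ is a convex geometry. A member of $\cF$ contained in a new generator $A(x,i)$ cannot contain $x$. So this generator has the same interior as $P_i\cap\Phi_*(x)\in\cG$, and $\cH$ is an extension by Lemma~\ref{lem:interior}.

Consider the family $\cG\cup\{Y\cup\{x\} : x\in S,\ Y\in\cG,\ Y\subseteq\Phi_*(x)\}$. It is closed under intersection, because $x<x'$ and $x'<x$ cannot both hold. Hence it contains $\cH$, which gives the bound on $|\cH|$.

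Finally, let $W$ be shattered by $\cH$ and let $a\in W$. Apply Lemma~\ref{lem:separate} to separate $a$ from $W\setminus\{a\}$. If the generator obtained is an old one, then $a$ is an extreme point of $W$ in $\cG$. If it is $A(x,i)$, then $a\notin P_i$ and $W\setminus\{a,x\}\subseteq P_i$. So $a$ is the last or the second last point of $W$ in the order of the chain. The last point is itself extreme in $\cG$. By Proposition~\ref{prop:vc}, $|W|\le\rho(\cF)+1$.
\end{proof}

\section{Semimodular embeddings of an arbitrary closure system}

In this section $\cF$ is any standard closure system, with $n$ points and $m$ meet-irreducible sets. A lattice is \emph{lower semimodular} if, whenever $v$ covers $u$ and $w\le v$, the element $w\wedge u$ is equal to $w$ or covered by $w$. Such a lattice is graded \cite{CD}. Convex geometries are lower semimodular, and our lower bound on breadth extends to this larger class.

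\begin{lemma}\label{lem:triangular}
Let $Z\in\cF$, let $x_1,\dots,x_k\in Z$, and let $M_1,\dots,M_k$ be meet-irreducible sets. Suppose that $Z\subseteq M_i^*$ and $x_i\notin M_i$ for all $i$, and that $x_i\in M_j$ for $i<j$. Then every lower semimodular lattice $K$ containing $\cF$ as a sublattice has breadth at least $k$.
\end{lemma}
\begin{proof}
Choose $u_i\in K$ that lies above $M_i$ and is covered by $M_i^*$. Since $M_i\vee\Phi(x_i)=M_i^*$, we have $\Phi(x_i)\not\le u_i$. For $I\subseteq[k]$ put $z_I=Z\wedge\bigwedge_{i\in I}u_i$.

By lower semimodularity, adding one index to $I$ lowers the height of $z_I$ by at most one. Adding the indices in the order $k,k-1,\dots,1$ lowers it every time, since $\Phi(x_i)\le z_{\{i+1,\dots,k\}}$. So $z_{[k]}$ lies $k$ levels below $Z$. Consequently every $z_I$ lies exactly $|I|$ levels below $Z$.

If $z_I\le z_J$, then $z_{I\cup J}=z_I$, and hence $J\subseteq I$. The elements $z_I$ thus form a copy of the poset $2^{[k]}$.
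\end{proof}

\begin{corollary}
If $\cF$ is join-semidistributive, then $\rho(\cF)$ is also the minimum breadth of a lower semimodular lattice containing $\cF$ as a sublattice.
\end{corollary}
\begin{proof}
List $R(Z)$ as $x_1,\dots,x_k$ along a linear extension of $\le$. Choose $M_i$ with root $x_i$ and $Z\subseteq M_i^*$. By Lemma~\ref{lem:root}, the hypotheses of Lemma~\ref{lem:triangular} hold. Theorem~\ref{thm:optimal} shows that the bound is attained.
\end{proof}

Without join-semidistributivity a block may have no root. We then work with subspaces, and replace the set $M^*\setminus\{r_M\}$ by a hyperplane.

\begin{theorem}\label{thm:semimodular}
Every lattice with $N$ elements, $n$ join-irreducibles and $m$ meet-irreducibles is a sublattice of a lower semimodular lattice with at most $\binom{n+m}{m}<4^N$ elements. For every $N\geq4$ there is a lattice with $N$ elements for which at least $2^{\lfloor N/2\rfloor}$ elements are necessary. Both statements also hold for upper semimodular lattices.
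\end{theorem}
\begin{proof}
Represent the lattice by a standard closure system $\cF$ on $S$. For $F\in\cF$, let $V_F\subseteq\mathbb{R}^S$ be the space of vectors supported on $F$. For each meet-irreducible $M$, put $b=|B_M|$ and choose subspaces
\[
V_M=C_0\subset C_1\subset\dots\subset C_b=V_{M^*},\qquad
C_{b-1}=\Bigl\{v\in V_{M^*} : \sum_{x\in B_M}v_x=0\Bigr\},
\]
each of codimension one in the next. Call $C_0,\dots,C_{b-1}$ the generators of $M$. Let $K$ be the lattice of all intersections of generators, including $\mathbb{R}^S$.

The map $F\mapsto V_F$ is an injection into $K$ and preserves meets. If a generator of $M$ contains $V_F$, then $F\subseteq M$, because $C_{b-1}$ contains the unit vector of $x$ only for $x\in M$. So every generator containing $V_{F_1}$ and $V_{F_2}$ contains $V_{F_1\vee F_2}$. Hence the map also preserves joins.

Suppose that $X$ covers $Y$ in $K$. As in Lemma~\ref{lem:separate}, choose a maximal generator $C_j$ that contains $Y$ and not $X$. Its successor $C_{j+1}$ belongs to $K$, and so contains $X$ by maximality. Thus $Y=X\cap C_j$ has codimension one in $X$. For $W\in K$ with $W\subseteq X$, the space $W\cap Y$ then has codimension at most one in $W$. So $K$ is lower semimodular.

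To count its elements, number the meet-irreducible sets $M_1,\dots,M_m$. For $X\in K$, let $X_i$ be the intersection of those generators of $M_1,\dots,M_i$ that contain $X$. Then $X_0=\mathbb{R}^S$ and $X_m=X$. Given $X_{i-1}$, the possible spaces $X_i$ form a chain. So $X$ is determined by the $m$ nonnegative integers $\dim X_{i-1}-\dim X_i$, whose sum is at most $n$. This gives $|K|\le\binom{n+m}{m}$.

For the lower bound, let $k=\lfloor N/2\rfloor-1$. Take a chain $a_0<\dots<a_k$ and elements $b_1,\dots,b_k$, where $b_i$ covers $a_{i-1}$. This poset is a rooted tree, so adding a top gives a lattice with $2k+2$ elements. Apply Lemma~\ref{lem:triangular} with $Z$ the top and
\[
(x_1,\dots,x_{k+1})=(a_1,\dots,a_k,b_k),\qquad
(M_1,\dots,M_{k+1})=(b_1,\dots,b_k,a_k).
\]
Every lower semimodular lattice containing it as a sublattice has at least $2^{k+1}$ elements. If $N$ is odd, add a new bottom. The upper semimodular statements follow by duality.
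\end{proof}

\section{Conclusion}

For a finite join-semidistributive lattice, we have found one convex geometry that is optimal for five measures at once, and whose meet-irreducible sets are computable in polynomial time from those of the lattice. For the number of closed sets, we have determined the optimum up to a factor $2^{o(N)}$, and shown that its worst-case growth is $2^{N/3+o(N)}$.

The factor multiplying $2^{\rho}$ in Theorem~\ref{thm:size} cannot be made polynomial. Take the Boolean lattice of rank $d\geq3$ and replace each atom by a chain of $2^d$ elements. The result is join-semidistributive, with $N\le(d+1)2^d$ and $\rho=d$. Its $d$ coatoms have disjoint blocks of size $2^d$, so by Theorems~\ref{thm:minimal} and~\ref{thm:reduction} every host has more than $2^{d^2}$ closed sets. We leave two questions open.

\begin{question}
Does every join-semidistributive lattice $L$ with $N$ elements have a host with at most $2^{\rho(L)+(\log N)^{O(1)}}$ closed sets?
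\end{question}

\begin{question}
Does every lattice with $N$ elements embed in a semimodular lattice with at most $2^{N/2+o(N)}$ elements?
\end{question}

\end{document}
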